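# Loops Remove Subject-Level Confounding in Path Dependent Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification in path dependent structural equation models (PDSEMs) has relied on hidden variables being drawn afresh at each stage. This rules out fixed, unrecorded traits of the subject. We allow such a trait to have any dimension and to affect every variable, while each subject contributes one finite trajectory whose length is itself an outcome. We show that loops in the state transition diagram remove this confounding. If subjects can be ordered by their tendency to leave each loop, an intervention inside the loops is identified exactly when it would be identified without the trait. No proxy, instrument or finite mixture assumption is needed. Without the ordering, we give sharp bounds and a decidable complete criterion whenever no loop can be bypassed. Finally, under proportional stopping hazards of order $\eta$, we estimate counterfactual durations and costs from $n$ trajectories at rate $n^{-1/2+O(\eta)}$, and show that this form of the exponent cannot be improved.

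## 1 Introduction

Many longitudinal processes run until they are finished, rather than for a fixed number of steps. A patient moves between wards until discharge. A surgeon returns to earlier stages of an operation until the repair holds. Srinivasan et al. (2020) introduced PDSEMs for such systems. Each stage has its own causal graph, and an intervention may change which stages occur and how many there are.

Their identification theory allows hidden variables only if these act within a single stage. Consider their application, the effect of surgeon assignment on the length of a nasal operation. Difficult anatomy may influence who operates, how each stage goes, and whether it must be repeated, and it does so throughout the operation. A hidden variable of this kind confounds every pair of observed variables, so standard graphical criteria fail. Nor can we fit a separate model to each patient. A patient supplies finitely many stages, and their number depends on both the treatment and the confounder.

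In this paper we show that the possibility of revisiting a stage is enough to overcome this problem.

1. The distribution of trajectories determines the joint distribution of a trajectory and the subject's *loop weights*, the subject-specific probabilities of traversing each cycle. It determines nothing more (Theorem 1).
2. If subjects' stopping rules are ordered, the identification theory of Srinivasan et al. survives otherwise arbitrary subject-level confounding, for all treatments inside loops (Theorem 2).
3. Without ordering, effects in a stopped dynamic Bayesian network are identified exactly when no treatment can affect stopping (Theorem 3). For PDSEMs whose loops cannot be bypassed, we obtain sharp bounds and show that identifiability is decidable (Theorem 4).
4. Although identification uses arbitrarily long trajectories, estimation is possible at a polynomial rate with the mean trajectory length held fixed. The exponent approaches $1/2$ as that length grows (Theorem 5).

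All proofs are in the Appendix.

## 2 Background

### 2.1 PDSEMs With Hidden Variables

A PDSEM has finitely many states, including an initial state $s^1$ and an absorbing state $s^*$, and a set of allowed transitions $(i,j)$. Every state lies on a route from $s^1$ to $s^*$. We treat the initial stage as a transition $(0,1)$ from a dummy state.

Transition $(i,j)$ has a conditional DAG $\mathcal G_{ij}$, given the observed values $\mathbf v_i$ of the previous stage. Its random vertices are observed variables $\mathbf V_{ij}$, hidden variables $\mathbf H_{ij}$, and an observed childless variable $S_{ij}$ that selects the next state. The state space of $\mathbf V_{ij}$ depends only on $j$. All variables take finitely many values, and those in $\mathbf V_{ij}$ take at least two.

Let $\theta$ collect all conditional probability tables. Let $\Theta_+$ be the set of $\theta$, over all finite state spaces for the hidden variables, whose observed kernels $p_{ij}(\mathbf V_{ij},S_{ij}\mid\mathbf v_i)$ are strictly positive. An intervention $\mathbf a$ sets treatments $\mathbf A_{ij}\subseteq\mathbf V_{ij}$ to constants whenever $(i,j)$ is executed. Write $p_\theta$ and $p^{\mathbf a}_\theta$ for the observed and counterfactual distributions of the trajectory.

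Lemma 3 of Srinivasan et al. (2020) characterizes identification of $p^{\mathbf a}_\theta$ by what we call the *district condition*: in the latent projection of each $\mathcal G_{ij}$, every bidirected component of the subgraph on the non-treatments is intrinsic. Each counterfactual kernel is then a product of nested Markov kernels (Richardson et al., 2023). On values consistent with $\mathbf a$, this product is a rational function of the observed kernel, and is positive at positive arguments.

### 2.2 Subject-Level Hidden Variables

We add a hidden variable $U$, drawn once per subject, as a parent of every variable. Its state space and distribution are unrestricted. Equivalently, each subject draws $\theta$ from an unknown distribution $\mu$ on $\Theta_+$, so that

$$p_\mu=\int p_\theta\,d\mu,\qquad p^{\mathbf a}_\mu=\int p^{\mathbf a}_\theta\,d\mu .$$

A quantity is *identified* over a class of $\mu$ if members of the class with the same $p_\mu$ agree on it.

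Confounders of this kind have been studied under other restrictions. In panels of fixed length, average effects are in general only bounded (Chernozhukov et al., 2013). Point identification is known for finitely many latent classes under rank or separation conditions (Kasahara and Shimotsu, 2009; Gordon et al., 2021). It is also known with infinitely many observations per subject, as in the de Finetti theorem for recurrent chains (Diaconis and Freedman, 1980) and in hierarchical causal models (Weinstein and Blei, 2024). Duration models with frailty use covariates independent of the frailty, or several spells per subject (Elbers and Ridder, 1982; Honoré, 1993; Abbring and van den Berg, 2003; Brinch, 2007).

The closest estimation result is that of Kausik et al. (2022) for Markov decision processes. It requires finitely many separated classes, and trajectories whose length grows with the sample size. Jahn et al. (2025) treat confounding of bounded lag, with mechanisms that may change over time.

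## 3 Identification of Loop Weights

Given $\theta$, a PDSEM is a Markov chain on a finite *configuration graph* $\Gamma$. Each transition contributes two kinds of vertices and edges:

$$(i,j,\mathbf v_i)\ \longrightarrow\ (i,j,\mathbf v_i,\mathbf v_j)\ \longrightarrow\ (j,k,\mathbf v_j).$$

The first edge has probability $p_{ij}(\mathbf v_j\mid\mathbf v_i)$, and the second has probability $p_{ij}(S_{ij}=k\mid\mathbf v_i,\mathbf v_j)$. We write $Q_\theta(x,x')$ for edge probabilities. A *history* $w$ is a walk from the initial vertex, and $p_\theta(w)$ is the product of its edge probabilities. A *trajectory* is a history that ends with the values drawn in $s^*$.

A transition is *recurrent* if it lies on a directed cycle of the state transition diagram. A *loop* is a strongly connected component of $\Gamma$ that contains an edge. Each loop consists of all vertices of the recurrent transitions within one strongly connected component of the diagram.

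The *loop weights* $\Lambda_K(\theta)$ of a loop $K$ are the products of $Q_\theta$ around the simple cycles of $K$. For a history $w$, let $\Lambda_w$ collect the weights of all loops that $w$ meets, and define the measure

$$m_w(E)=\int \mathbb I(\Lambda_w(\theta)\in E)\,p_\theta(w)\,d\mu .$$

**Theorem 1.** *Two distributions $\mu,\mu'$ on $\Theta_+$ satisfy $p_\mu=p_{\mu'}$ if and only if they have the same $m_w$ for every history $w$.*

No subject's loop weights can be recovered from that subject's trajectory. For purposes of identification, however, they behave like a recorded baseline covariate.

## 4 PDSEMs With Ordered Stopping

### 4.1 A Simple Example

Take the three-state diagram of Srinivasan et al.: $s^1\to s^2$, followed by a return to $s^1$ or absorption in $s^3$. Let the only variable other than $S$ be a binary treatment $A$ in $s^2$. In each round, a subject receives $A=a$ with probability $\pi_a$ and then stops with probability $r_a$. Both depend on $U$, so each round has the bow graph $A\to S$, $A\leftrightarrow S$.

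The loop weights are $\lambda_a=\pi_a(1-r_a)$. Put $e_a=\pi_ar_a$. Probabilities of histories give all moments

$$\mathbb E[\lambda_0^{k}\lambda_1^{l}]\quad\text{and}\quad \mathbb E[\lambda_0^{k}\lambda_1^{l}e_a].$$

These determine the distribution of $\lambda$ and the function $\bar e_a(\lambda)=\mathbb E[e_a\mid\lambda]$.

Suppose that, of any two subjects, one is at least as likely to stop as the other under both treatments. Since

$$\frac{\lambda_0}{1-r_0}+\frac{\lambda_1}{1-r_1}=1,$$

subjects with the same $\lambda$ have the same $r$. Hence $e_a=\bar e_a(\lambda)$, and the mean number of rounds under $\mathrm{do}(A=1)$ is identified as

$$\mathbb E[1/r_1]=1+\mathbb E[\lambda_1/\bar e_1(\lambda)].$$

Some assumption is needed. Let $\lambda_0=\lambda_1=1/4$, $e_1=t$ and $e_0=1/2-t$. Then $p_\theta$ is affine in $t$. Taking $t=1/4$, or $t$ uniform on $\{1/8,3/8\}$, gives the same observed distribution, but counterfactual means $2$ and $7/3$.

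### 4.2 Arbitrary PDSEMs

The *stopping rule* $r^K_\theta$ is the vector of probabilities of the edges that leave the loop $K$.

**Assumption 1 (ordered stopping).** There is a set of $\mu$-probability one such that, for any $\theta,\theta'$ in it and any loop $K$, either $r^K_\theta\le r^K_{\theta'}$ or $r^K_\theta\ge r^K_{\theta'}$ coordinatewise.

This holds if all subjects share one stopping rule, which may depend on the treatments and other observed variables. It also holds if the exit probabilities of each loop are unknown increasing functions of a scalar frailty $Z(U)$. The frailty may be arbitrarily dependent on the subject's other mechanisms, including treatment assignment.

**Lemma 1.** *If $\Lambda_K(\theta)=\Lambda_K(\theta')$ and $r^K_\theta\le r^K_{\theta'}$, then $Q_\theta(x,\cdot)=Q_{\theta'}(x,\cdot)$ for all $x\in K$.*

**Lemma 2.** *Let $x\to x'$ be an edge with $x\in K$, and let $w$ be a history ending at $x$. Let $F_{xx'}$ be the density of the $\Lambda_K$-marginal of $m_{wx'}$ with respect to that of $m_w$. Under Assumption 1, $Q_\theta(x,x')=F_{xx'}(\Lambda_K(\theta))$ almost surely.*

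Thus a subject's observed kernels inside a loop are an identified function $F$ of the loop weights.

**Theorem 2.** *Consider the class of all $\mu$ satisfying Assumption 1.*

*(a) Suppose every treatment belongs to a recurrent transition. Then $p^{\mathbf a}_\mu$ is identified if and only if it is identified when $U$ is constant. In particular, it is identified under the district condition. When it is identified, the ratio $p^{\mathbf a}_\theta(w)/p_\theta(w)$ is a function $R_w$ of the rows of $Q_\theta$ in the loops met by the trajectory $w$, and*

$$p^{\mathbf a}_\mu(w)=\int R_w(F(\lambda))\,m_w(d\lambda).\tag{1}$$

*(b) Suppose a treatment in a non-recurrent transition has an observed child in the same graph, which is not a treatment and takes at least two values. Then $p^{\mathbf a}_\mu$ is not identified.*

If every treatment has such a child, the two parts give a complete criterion. In the three-state surgery model of Srinivasan et al., with or without its within-stage confounder, the effect of the surgeon in $s^2$ on the entire trajectory is identified under Assumption 1.

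The proof uses ordering only through the conclusion of Lemma 1. Part (a) therefore remains true if the class is enlarged to include all finite or countable mixtures whose components have distinct weights on each loop.

## 5 PDSEMs With Unrestricted Stopping

We now drop Assumption 1. First suppose there is a single recurrent transition $(j,j)$, so that the model is a dynamic Bayesian network with a stopping variable. Say that $V$ *feeds* $V'$ if $V$ or its lagged copy is a parent of $V'$ in $\mathcal G_{jj}$.

**Theorem 3.** *Suppose $(j,j)$ is the only recurrent transition, it contains all treatments, and $U$ is the only hidden variable. Then $p^{\mathbf a}_\mu$ is identified over all $\mu$ if and only if no chain of variables, each feeding the next, leads from a treatment to $S_{jj}$.*

In these models, a restriction on $U$ is thus needed exactly when an intervention can change the time spent in the loop.

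Next consider any PDSEM in which every trajectory meets every loop, as in the three-state diagram. Let $\Lambda$ collect all loop weights. By Theorem 1, we identify the distribution of $\Lambda$ and the distribution $q_\lambda$ of the trajectory given $\Lambda=\lambda$.

Let a Borel set $\Theta\subseteq\Theta_+$ encode any further knowledge about the mechanisms. Let $N$ be the number of trajectories that repeat no vertex of $\Gamma$. Let $\mathcal C(\lambda)$ be the set of distributions $\nu$ on $\{\theta\in\Theta:\Lambda(\theta)=\lambda\}$ that have at most $N+2$ atoms and satisfy $p_\nu=q_\lambda$.

**Theorem 4.** *Suppose every trajectory meets every loop, $\mu(\Theta)=1$, and $g$ is a bounded Borel function on $\Theta$.*

*(a) Over all $\mu'$ on $\Theta$ with $p_{\mu'}=p_\mu$, the infimum and supremum of $\int g\,d\mu'$ are*

$$\mathbb E\Big[\inf_{\nu\in\mathcal C(\Lambda)}\int g\,d\nu\Big]\qquad\text{and}\qquad\mathbb E\Big[\sup_{\nu\in\mathcal C(\Lambda)}\int g\,d\nu\Big].$$

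*(b) The mean of $g$ is identified over all distributions on $\Theta$ if and only if it is identified over those with at most $N+2$ atoms and constant loop weights.*

*(c) If the hidden state spaces are fixed and $\Theta$ is given by polynomial equations and inequalities with rational coefficients, identifiability of $p^{\mathbf a}_\mu$ is decidable.*

For example, in Section 4.1 the probability of finishing in one round under $\mathrm{do}(A=1)$ is $\mathbb E[e_1/(\lambda_1+e_1)]$. Given $\lambda$, the integrand is concave in $e_1\in(0,1-\lambda_0-\lambda_1)$, and only the mean of $e_1$ is constrained. The sharp bounds are therefore

$$\mathbb E\Big[\frac{\bar e_1(\lambda)}{1-\lambda_0}\Big]\qquad\text{and}\qquad\mathbb E\Big[\frac{\bar e_1(\lambda)}{\lambda_1+\bar e_1(\lambda)}\Big].$$

## 6 Statistical Inference

Theorem 1 uses moments of all orders, whereas the longest of $n$ trajectories typically has length of order $\log n$. Polynomial rates are nevertheless possible.

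Suppose there is one loop $K$, no $S_{ij}$ has a parent in $\mathbf H_{ij}$, all treatments are in recurrent transitions, and the district condition holds. Let $K_0$ be the set of vertices of $K$ with an exit edge, and let $r_\theta(x)$ be the total probability of leaving $K$ from $x$. For $x,x'\in K$ write

$$Q_\theta(x,x')=(1-r_\theta(x))P_\theta(x,x'),$$

so that $P_\theta$ is a stochastic matrix. Fix $\delta>0$, $\kappa\ge1$ and $0<\eta\le1/(2\kappa)$.

**Assumption 2 (proportional stopping).** There is a function $b$ with $\max b=1$, $b\ge\delta$ on $K_0$ and $b=0$ elsewhere, such that almost surely

$$r_\theta(x)=Z(\theta)\,b(x),\qquad Z(\theta)\in[\eta,\kappa\eta].$$

Almost surely, $P_\theta\ge\delta$ on the edges of $K$, and $Q_\theta\ge\delta$ on edges that start outside $K$.

Let $\mathcal M_\eta$ be the class of such $\mu$. Both $b$ and the joint distribution of $Z$ and the other mechanisms are unknown. The mean length of a stay in $K$ is of order $1/\eta$. Our target $\psi(\mu)$ is the expected sum of a given cost $\ell(x)$ over all visits to $K$ under the intervention. Counterfactual duration and number of complications in the loop are examples.

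Given $n$ independent trajectories, form their empirical distribution, and average it over trajectories that use each edge equally often. Call the result $\hat p$. Choose $\hat\mu\in\mathcal M_\eta$ to minimize the Hellinger distance $d(\hat p,p_\mu)=\|\sqrt{\hat p}-\sqrt{p_\mu}\|_2$ to within $1/n$.

**Theorem 5.** *(a) For each $\eta$ there are $\alpha>0$ and $C_\eta<\infty$ such that*

$$\sup_{\mu\in\mathcal M_\eta}\mathbb E|\psi(\hat\mu)-\psi(\mu)|\le C_\eta n^{-\alpha}.$$

*Moreover, $\alpha\ge 1/2-C\eta$ for a constant $C$ that does not depend on $\eta$.*

*(b) Add a binary child $Y$ of $A$ to the example of Section 4.1, and let $\psi$ be the expected number of rounds with $Y=1$ under $\mathrm{do}(A=1)$. Let $\kappa>1$ and $\delta\le1/8$. For all large $n$, every estimator satisfies*

$$\sup_{\mu\in\mathcal M_\eta}\mathbb E|\hat\psi-\psi(\mu)|\ge c_\eta n^{-1/2+c\eta},$$

*where $c_\eta>0$, and $c>0$ depends only on $\kappa$.*

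With mean length $L$, the worst-case price of the hidden variable is thus a factor $n^{\Theta(1/L)}$ over the parametric rate.

The proof bounds a modulus of continuity, following Donoho and Liu (1991), by complex analysis, as in Polyanskiy and Wu (2019). Its series of unbiased estimators is in the spirit of Nacu and Peres (2005) and Rhee and Glynn (2015). Here the series is cut off by the subject's own stopping time, whose distribution is unknown and confounded.

## 7 Conclusions

We have shown that the loops of a PDSEM can take the place of a measurement of the subject. They reveal the distribution of loop weights, and under ordered stopping these weights determine the subject's observed kernels inside each loop.

The results require finite observed state spaces, mechanisms that are stable over time given $U$, and follow-up that is not cut off at a fixed horizon. The rates are proved for one loop and proportional stopping, with constants that depend on $\Gamma$. We do not claim that the estimator is computationally efficient. Efficient computation, and a graphical form of Theorem 4(b) for all diagrams, remain open.

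# Appendix

## A Preliminaries

We use the following known facts.

**(F1)** The mean of an integrable random vector in $\mathbb R^k$ is a convex combination of at most $k+1$ of its values. These may be taken from any event of probability one (Carathéodory–Richter).

**(F2)** Let $f$ be a bounded Borel function on a Borel subset of a product of two standard Borel spaces. Its supremum over each nonempty section is universally measurable, and is attained to within any $\varepsilon>0$ by a universally measurable selection (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50).

**(F3)** A function on words of the form $u^\top M_{e_1}\cdots M_{e_t}v$, with $k\times k$ matrices, vanishes identically if it vanishes for all $t<k$ (Schützenberger, 1961).

**(F4)** For irreducible nonnegative matrices with a fixed support, the Perron root and normalized Perron vector are real-analytic in the positive entries. The root has a positive derivative in each such entry.

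**(F5)** Let $\mathcal K\subset\mathbb R^k$ be compact and convex with nonempty interior, and let $\mathcal N$ be a complex neighborhood of it. There are $C$ and $\varepsilon_0,\rho\in(0,1)$ with the following property. Every holomorphic $G$ on $\mathcal N$ with $|G|\le1$ equals $\sum_m f_m$ on $\mathcal K$, where $f_m$ is a polynomial of degree at most $m$, and $|f_m|\le C\rho^m$ at all complex points within sup-distance $\varepsilon_0$ of $\mathcal K$. This follows by applying the Bernstein–Walsh theorem and inequality to differences of best approximations (Siciak, 1962).

## B Proofs of Identification Results

**Proof of Theorem 1.** Fix a history $w$. For each loop that $w$ meets, insert into $w$ a closed walk through all vertices of that loop. A closed walk decomposes into simple cycles. The new history therefore has probability $p_\theta(w)M(\Lambda_w(\theta))$ for some monomial $M$.

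Each simple cycle of these loops can now be inserted any number of times. So for every multi-index $\mathbf k$, the moment $\int\lambda^{\mathbf k}M(\lambda)\,m_w(d\lambda)$ is the probability of a history. It is determined by $p_\mu$, since absorption is certain.

Finite measures on a cube are determined by their moments, so $M\,dm_w$ is determined. As loop weights are positive, we may divide by $M$. Conversely, $p_\mu(w)$ is the total mass of $m_w$. ∎

**Proof of Lemma 1.** The ratios $Q_{\theta'}/Q_\theta$ multiply to one around every closed walk in $K$. Since $K$ is strongly connected, there is $h>0$ with

$$Q_{\theta'}(x,x')=Q_\theta(x,x')\,h(x')/h(x)\qquad(x,x'\in K).\tag{2}$$

Let $x$ minimize $h$. By (2),

$$\sum_{x'\in K}Q_{\theta'}(x,x')\ge\sum_{x'\in K}Q_\theta(x,x').$$

The hypothesis $r^K_\theta\le r^K_{\theta'}$ gives the reverse inequality. Hence every successor of $x$ in $K$ also minimizes $h$, and $h$ is constant.

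The edges inside $K$ thus agree, and so does the total exit probability at each vertex. The exit edges are ordered and have equal totals, so they agree too. ∎

**Proof of Lemma 2.** Condition $\mu$ on $\Lambda_K=\lambda$. By Lemma 1 and Assumption 1, for almost every $\lambda$ the entry $Q_\theta(x,x')$ is conditionally constant, say $f(\lambda)$. Since $p_\theta(wx')=p_\theta(w)Q_\theta(x,x')$, the function $f$ is a version of the stated density. Since $p_\theta(w)>0$, the marginal of $m_w$ has the same null sets as the distribution of $\Lambda_K$. Hence $f=F_{xx'}$ almost surely. ∎

**Proof of Theorem 2.** (a) Point masses satisfy Assumption 1, which gives necessity.

For sufficiency, fix a trajectory $w$. The ratio $p^{\mathbf a}_\theta(w)/p_\theta(w)$ depends only on the tables of the treated transitions that $w$ executes. These lie in loops met by $w$.

Suppose $\theta,\theta'$ have the same rows of $Q$ in those loops. Let $\theta''$ use the tables of $\theta'$ there and those of $\theta$ elsewhere. The ratio is the same at $\theta''$ and $\theta'$. Also $p_{\theta''}=p_\theta$, so identification for constant $U$ makes the ratio the same at $\theta''$ and $\theta$. It is therefore a function $R_w$ of those rows. Its graph is a continuous image of the $\sigma$-compact set $\Theta_+$, so $R_w$ is Borel.

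Integrating $p^{\mathbf a}_\theta(w)=R_w\,p_\theta(w)$ and using Lemma 2 gives (1). By Theorem 1, both $m_w$ and $F$ are determined by $p_\mu$.

(b) Call the treatment $A$ and its child $Y$, and make all other tables uniform. Take nonzero functions $f(A)$ and $g(Y)$, bounded by $1/2$ and summing to zero, with $f$ nonzero at the assigned value.

In the first model, $U=\pm1$ is a fair sign, $p(A\mid U)\propto1+Uf(A)$, and $p(Y\mid U)\propto1+Ug(Y)$. In the second, $U$ is constant, $A$ is uniform, and $p(Y\mid A)\propto1+f(A)g(Y)$. Both have constant stopping rules.

The transition occurs at most once, and both models give $(A,Y)$ a distribution proportional to $1+fg$. So the observed distributions agree. Under the intervention the transition occurs with positive probability, and $Y$ is uniform only in the first model. ∎

**Proof of Theorem 3.** *Sufficiency.* Let $\mathbf D$ be the set of variables from which a chain leads to $S_{jj}$. Put $M(\mathbf v,\mathbf v')=p_{jj}(\mathbf v',S_{jj}=j\mid\mathbf v)$. Since $\mathbf D$ contains every variable that feeds $\mathbf D$ or $S_{jj}$,

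$$M(\mathbf v,\mathbf v')=M_{\mathbf D}(\mathbf v_{\mathbf D},\mathbf v'_{\mathbf D})\prod_{V\notin\mathbf D}p(v'\mid\mathrm{pa}(V)).$$

The right Perron vector $\phi$ of $M_{\mathbf D}$, viewed as a function of $\mathbf v$, is thus also that of $M$. Normalize the rows of $M(\mathbf v,\mathbf v')\phi(\mathbf v')$ to obtain the Doob transform of $M$. In this positive stochastic matrix, each $V\notin\mathbf D$ keeps its original conditional distribution given its parents.

By (2), the loop weights determine $M$ up to diagonal similarity, which leaves the Doob transform unchanged. So the treatment tables are functions of the loop weights, and they are Borel as in the preceding proof. The same holds for $p^{\mathbf a}_\theta(w)/p_\theta(w)$, and Theorem 1 gives identification.

*Necessity.* Take a shortest chain $X_0,\dots,X_k,S_{jj}$ starting at a treatment. Only $X_0$ is a treatment; let $a$ be its assigned value. Choose a positive Markov chain distribution $\pi$ on $(X_0,\dots,X_k)$ and a function $f(X_k)$ with

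$$|f|\le1,\qquad \mathbb E f=0,\qquad \mathbb E[f\mid X_0=a]\ne0.$$

For instance, each variable may carry a noisy copy of a binary feature of its predecessor. For $|t|<1$ put

$$\pi_t(\mathbf x,\text{continue})=\tfrac12\pi(\mathbf x),\qquad\pi_t(\mathbf x,\text{stop})=\tfrac12\pi(\mathbf x)(1+tf(x_k)).$$

This is again a Markov chain. Use its conditionals as the tables along the chosen chain, split "stop" evenly among exits, and make all other tables uniform. Call the resulting distribution $p_t$.

In the unrolled graph, the edges in use form disjoint paths. A complete path ending in "continue" contributes a factor free of $t$. The number of other paths is bounded independently of the trajectory, since each starts in the stage before the loop or ends in the last stage of the loop. Each contributes a marginal or conditional probability of $\pi_t$. So the functions $t\mapsto p_t(w)$ are multiples of finitely many rational functions, and span a finite-dimensional space $\mathcal F$.

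If $w$ is consistent with $\mathbf a$ and executes $(j,j)$ exactly $m$ times, then $p^{\mathbf a}_t(w)$ is a positive constant times $p_t(w)/\pi_t(X_0=a)^m$. The function $\pi_t(X_0=a)$ is affine and nonconstant. For large $m$, the order of the resulting pole shows that $p^{\mathbf a}_t(w)\notin\mathcal F$.

Hence some finitely supported signed measure on $(-1,1)$ annihilates $\mathcal F$ but not $p^{\mathbf a}_t(w)$. It has total mass zero because $\sum_wp_t(w)=1$. Its normalized positive and negative parts are the required counterexample. ∎

**Proof of Theorem 4.** (a) Erasing cycles from a trajectory $w$ leaves a trajectory $w^\circ$ without repeated vertices, and $p_\theta(w)/p_\theta(w^\circ)$ is a monomial in $\Lambda$. So two distributions on $\{\Lambda=\lambda\}$ that agree on these $N$ trajectories agree on all.

Let $p_{\mu'}=p_\mu$. By Theorem 1, $\Lambda$ has the same distribution under both, and the conditional distribution $\mu'_\lambda$ generates $q_\lambda$ for almost every $\lambda$. Apply (F1) to $g$ and the $N$ probabilities. This gives $\nu\in\mathcal C(\lambda)$ with $\int g\,d\nu=\int g\,d\mu'_\lambda$. So $\mathcal C(\lambda)$ is almost surely nonempty, and the bounds are valid.

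Conversely, (F2) selects $\nu_\lambda\in\mathcal C(\lambda)$ within $\varepsilon$ of either extreme. Averaging $\nu_\lambda$ over the distribution of $\Lambda$ gives a distribution on $\Theta$ that generates $p_\mu$ and comes within $\varepsilon$ of the bound.

(b) If identification fails, the two bounds differ for some $\mu$. Then some $\mathcal C(\lambda)$ has two members with different means of $g$. The converse is immediate.

(c) By (b), applied to each $p^{\mathbf a}_\theta(w)$, identification fails exactly when two mixtures with $N+2$ atoms have equal observed and unequal counterfactual distributions. By (F3), each comparison involves only histories with fewer than $2(N+2)|\Gamma|$ edges. Their probabilities are polynomials in the tables and mixture weights. Failure is thus an existential sentence over the reals, which is decidable (Tarski, 1951). ∎

## C Proof of Theorem 5

Constants may depend on $\Gamma,\mathbf a,\ell,\delta,\kappa$, and depend on $\eta$ only when subscripted. Let $\mathcal B$ be the compact set of allowed $b$, and put $D_b=\mathrm{diag}(b)$. All matrices are indexed by $K$. Stochastic matrices are parameterized by omitting one edge from each row.

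### C.1 An analytic expression for the target

Under the intervention, the chain inside $K$ has matrix $Q^{\mathbf a}=(I-ZD_b)P^{\mathbf a}$. The rows of $P^{\mathbf a}$ that draw $S_{ij}$ are those of $P$. The other rows are given by the nested Markov formula, which we normalize so that they sum to one for every positive $P$. Thus $P^{\mathbf a}$ is analytic in $P$.

Some vertex $x_0\in K_0$ is reachable under $P^{\mathbf a}$ from all of $K$, because every sequence of recurrent transitions and every value consistent with $\mathbf a$ remains possible. So $\det(I-Q^{\mathbf a})>0$ for $0<Z<1$. At $Z=0$ the determinant vanishes, with derivative

$$\sum_xb(x)\,\mathrm{adj}(I-P^{\mathbf a})_{xx}.$$

All terms are nonnegative, and the term at $x_0$ is positive. Hence $Z(I-Q^{\mathbf a})^{-1}$ is analytic in $(P,Z,b)$, including at $Z=0$.

Fix $o\in K$. Let $y$ be the probability of returning from $o$ to $o$. Let $h(x)$ be the probability of reaching $o$ from $x$, with $h(o)=1$. Put $\tilde Q(x,x')=Q(x,x')h(x')/h(x)$. Dividing row $o$ of $\tilde Q$ by $y$ gives a stochastic matrix $\tilde P$. Every excursion $\omega$ from $o$ back to $o$ then has probability

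$$Q(\omega)=y\,\tilde P(\omega).\tag{3}$$

By compactness there are $\delta',y_*>0$, independent of $\eta$, with $\tilde P\in\mathcal P=\{\tilde P\ge\delta'\text{ on edges}\}$ and $y\in[y_*,1]$. Take $\delta'$ small enough that $\mathcal P$ has nonempty interior.

Conversely, for any $(\tilde P,y,b)\in\mathcal P\times[y_*,1]\times\mathcal B$, define $Z_b(\tilde P,y)\in[0,1)$ by

$$\text{the Perron root of }(I-Z_bD_b)^{-1}\tilde Q\text{ equals }1.\tag{4}$$

The root is at most one at $Z_b=0$, is strictly increasing, and diverges as $Z_b\to1$. So the solution is unique. It is analytic by (F4) and the implicit function theorem.

At the true $b$, the matrix $(I-ZD_b)^{-1}\tilde Q$ is diagonally similar to $P$. Hence $Z_b=Z$, and conjugation by the Perron vector recovers $P$ analytically. Also $Z_b=0$ exactly when $y=1$, and $\partial Z_b/\partial y<0$. So $(1-y)/Z_b$ extends to a positive analytic function. In particular, on $\mathcal M_\eta$,

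$$c_1\eta\le1-y\le c_2\eta.\tag{5}$$

Sum over the finitely many histories $w$ that end at their first vertex in $K$, taking that vertex as $o$. The expected counterfactual cost from $o$ is $((I-Q^{\mathbf a})^{-1}\ell)(o)$. Therefore

$$\psi(\mu)=\sum_w\int p_\theta(w)\frac{G_w(\tilde P,y,b)}{1-y}\,d\mu,\tag{6}$$

where $G_w$ is holomorphic and bounded on a fixed complex neighborhood of $\mathcal P\times[y_*,1]\times\mathcal B$.

### C.2 A stability bound

**Lemma 3.** *Fix a history $w$ ending at $o\in K$ and a complex neighborhood of $\mathcal P\times[y_*,1]$. There is $\vartheta=\vartheta(\eta)\in(0,1]$, with $\vartheta\ge1-C\eta$, such that for all $G$ holomorphic and bounded by one on that neighborhood, and all $\mu,\mu'\in\mathcal M_\eta$,*

$$\Big|\int p_\theta(w)\frac{G(\tilde P,y)}{1-y}\,d(\mu-\mu')\Big|\le C_\eta\,d(p_\mu,p_{\mu'})^{\vartheta}.$$

**Proof.** *Step 1: estimation without stopping.* Run the chain $\tilde P$ from $o$ forever, and write $\tilde{\mathbb E}$ for its expectation. Cut the path into *sweeps*, each ending at the first return to $o$ by which every vertex has been left. Sweeps are independent and identically distributed. The number of excursions in a sweep has an exponential tail, uniformly on $\mathcal P$. Recording the first departure from each vertex turns a sweep into an unbiased estimate of $\tilde P$ with entries in $[0,1]$.

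Write $G=\sum f_m$ as in (F5). In this step, $z$ is any complex number within $\varepsilon_0$ of $[y_*,1]$. For a large constant $L_0$, average the estimates from the first $L_0(m+1)$ sweeps and project onto $\mathcal P$, obtaining $P_0$. Expand

$$f_m(\tilde P,z)=\sum_{|\mathbf i|\le m}a_{\mathbf i}(z)(\tilde P-P_0)^{\mathbf i}.$$

Cauchy's estimate gives $|a_{\mathbf i}(z)|\le C\rho^m\varepsilon_0^{-|\mathbf i|}$.

Take $m$ further blocks of $L_0$ sweeps. In each monomial, replace $\tilde P$ in the successive linear factors by the averages of successive blocks. The result $\xi_m(z)$ is a polynomial in $z$ of degree at most $m$, with mean $f_m(\tilde P,z)$.

If $\|P_0-\tilde P\|_\infty\le\varepsilon_0/4$ and $L_0$ is large, the factors are conditionally independent, each with $L^4$ norm at most $\varepsilon_0/2$. The conditional $L^4$ norm of $\xi_m(z)$ is then at most $C\rho^m\sum_{\mathbf i}2^{-|\mathbf i|}$. By Hoeffding's inequality, the opposite event has probability at most $Ce^{-cL_0(m+1)}$, and on it $|\xi_m(z)|\le C(2/\varepsilon_0)^m$. So for large $L_0$ we have $\|\xi_m(z)\|_4\le C\rho^m$.

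Let $\sigma_m\ge m$ be the number of excursions used. It is a stopping time, and $\tilde{\mathbb E}e^{t\sigma_m}\le e^{Ct(m+1)}$ for small $t>0$. Put

$$\zeta_k(z)=\sum_{m\le k}\xi_m(z)\,\mathbb I(\sigma_m=k).$$

This is a function of the first $k$ excursions, and has degree at most $k$ in $z$. By the Hölder and Markov inequalities, for small $t$ there is $\rho_1<1$ with

$$\|\zeta_k(z)\|_2\le\sum_mC\rho^me^{(Ct(m+1)-tk)/4}\le C\rho_1^k.\tag{7}$$

The same bound justifies exchanging sums, so $\sum_k\tilde{\mathbb E}\zeta_k(y)=G(\tilde P,y)$.

*Step 2: statistics of the actual trajectory.* Let $E_k$ be the event that the trajectory begins with $w$ and then completes at least $k$ excursions. By (3), it has probability $p_\theta(w)y^k$, and given $E_k$ these excursions are distributed as in Step 1.

Put $y_0=1-c_1\eta$ and

$$\beta(z)=\frac{y_0-z}{1-y_0z},\qquad\text{so that}\qquad1-\beta(z)=\frac{(1-y_0)(1+z)}{1-y_0z}.\tag{8}$$

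The map $\beta$ is an involution of the unit disc. By (5) and (8), $0\le\beta(y)\le\gamma:=c_2/(c_1+c_2)$.

Write $\beta(z)^j/(1-z)=\sum_lu_{jl}z^l$. The coefficients of $\beta^j$ are bounded by one, so $|u_{jl}|\le l+1$. For $|\beta(z)|<y_0$ we have $z\ne0$, and can expand

$$z^{-k}\zeta_k(z)=\sum_jc_{kj}\,\beta(z)^j.$$

For any $R<y_0$, Cauchy's formula gives $\|c_{kj}\|_2\le M_kR^{-j}$, where

$$M_k=\max_{|\beta(z)|=R}|z|^{-k}\|\zeta_k(z)\|_2.$$

Define the statistic $\varphi_{kj}=c_{kj}\sum_lu_{jl}\,\mathbb I(E_{k+l})$, which does not depend on $\theta$. Since $\sum_l(l+1)y_0^{l/2}<\infty$,

$$\mathbb E_\theta\varphi_{kj}=\frac{p_\theta(w)\,y^k\beta(y)^j\,\tilde{\mathbb E}c_{kj}}{1-y},\qquad\|\varphi_{kj}\|_{L^2(p_\theta)}\le C_\eta M_kR^{-j}.\tag{9}$$

Summing these means over $j$ and then over $k$ gives the integrand of the lemma.

*Step 3: truncation.* Write $d=d(p_\mu,p_{\mu'})$. By Cauchy–Schwarz, any statistic $\varphi$ satisfies

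$$|\mathbb E_\mu\varphi-\mathbb E_{\mu'}\varphi|\le d\,\big(\|\varphi\|_{L^2(p_\mu)}+\|\varphi\|_{L^2(p_{\mu'})}\big).\tag{10}$$

First let $\eta$ be small, and take $R=1-C_0\eta$ with $C_0>c_1$. If $|\beta(z)|=R$, applying (8) at $\beta(z)$ gives $|1-z|\le2c_1/C_0$. Fix $C_0$ so that $2c_1/C_0<\min(\varepsilon_0,1-\rho_1)$. Then (7) gives $\sum_kM_k\le C$. For $\eta$ below a constant $\eta_0$ we also have $R\ge\sqrt\gamma$.

By (9), the statistic $\sum_k\sum_{j\le J}\varphi_{kj}$ has bias at most $C_\eta(\gamma/R)^J$ and norm at most $C_\eta R^{-J}$, uniformly in $\theta$. By (10), the quantity in the lemma is at most $C_\eta R^{-J}(\gamma^J+d)$. Choosing $\gamma^J$ of order $d$ (or letting $J\to\infty$ if $d=0$) gives the claim with

$$\vartheta=1-\log R/\log\gamma\ge1-C\eta.$$

For $\eta\ge\eta_0$ it suffices to find some $\vartheta>0$, after enlarging $C$. Fix $R$ with $\beta(y_*)<R<y_0$. The polynomial $\zeta_k$ has degree at most $k$ and is bounded in $L^2$ on a fixed disc around $1$. Its Taylor expansion there gives $M_k\le C_\eta^{k+1}$.

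Now sum $\varphi_{kj}$ over $j\le J$ and $k\le\varepsilon J$. The norm is at most exponential in $J$, and the bias is at most

$$C_\eta\big(\rho_1^{\varepsilon J}+C_\eta^{\varepsilon J}(\beta(y_*)/R)^J\big).$$

For small $\varepsilon$ this decays exponentially in $J$. Optimizing $J$ in (10) gives a positive exponent. ∎

### C.3 The upper bound

Let $\mu,\mu'\in\mathcal M_\eta$ have baselines $b,b'$, and let $d=d(p_\mu,p_{\mu'})$. We first compare the baselines. Let $t(x)=b'(x)/b(x)$ attain its maximum $t_+$ and minimum $t_-$ over $K_0$ at $x_+$ and $x_-$. Since $\max b=\max b'=1$, we have $t_-\le1\le t_+$. Hence $\|b-b'\|_\infty\le t_+-t_-$.

The value $Z_b$ in (4) does not depend on $o$, because $\tilde Q$ is diagonally similar to $Q$. For each $x\in K_0$ fix a history $w_x$ ending at $x$, and put

$$\Phi_x(\nu)=\int p_\theta(w_x)\Big(\frac{r_\theta(x)}{b(x)}-Z_b\Big)\,d\nu.$$

Then $\Phi_x(\mu)=0$. The first term of $\Phi_x$ is the probability of an event divided by $b(x)$. Lemma 3 applies to the second term, with $G$ proportional to $(1-y)Z_b$. So $|\Phi_x(\mu')|\le C_\eta d^\vartheta$.

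Under $\mu'$ we have $r_\theta(x)/b(x)=Zt(x)$. Monotonicity of the Perron root gives $Zt_-\le Z_b\le Zt_+$. Since $p_\theta(w_x)\ge c$,

$$\Phi_{x_+}(\mu')-\Phi_{x_-}(\mu')\ge c\,\eta\,(t_+-t_-).$$

Therefore $\|b-b'\|_\infty\le C_\eta d^\vartheta$.

The functions $G_w$ in (6) are Lipschitz in $b$. Replacing $b'$ by $b$, and then applying Lemma 3, gives

$$|\psi(\mu)-\psi(\mu')|\le C_\eta\,d(p_\mu,p_{\mu'})^\vartheta.\tag{11}$$

It remains to bound the error of $\hat p$. Both $\hat p$ and $p_\mu$ are constant on each class of trajectories with the same edge counts. A class of probability $q$ contributes at most $\min(1/n,2q)$ to $\mathbb E\,d(\hat p,p_\mu)^2$.

Trajectory length has an exponential tail, uniformly on $\mathcal M_\eta$. So trajectories longer than $C_\eta\log n$ have total probability at most $1/n$. The others form at most $(C_\eta\log n)^{e}$ classes, where $e$ is the number of edges of $\Gamma$. Hence, for $n\ge2$,

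$$\mathbb E\,d(\hat p,p_\mu)^2\le C_\eta(\log n)^e/n.$$

We choose $\hat\mu$ measurably from a countable family that is dense in Hellinger distance. It satisfies $d(p_{\hat\mu},p_\mu)\le2d(\hat p,p_\mu)+1/n$. Now (11) and Jensen's inequality prove (a) with $\alpha=(1-\eta)\vartheta/2$. ∎

### C.4 The lower bound

Take $b=1$ on $K_0$. A subject is then described by $y=1-Z$ and a distribution $\pi$ of $(A,Y)$. A trajectory with rounds $v_1,\dots,v_t$ has probability $(1-y)y^{t-1}\prod_s\pi(v_s)$, and

$$\psi=\mathbb E\big[\pi(Y=1\mid A=1)/(1-y)\big].$$

Let $\pi^0$ be uniform. Obtain $\pi^\pm$ by moving mass $\pm1/8$ from $(0,0)$ to $(1,1)$. Let $\tau$ be the signed measure with mass $1/2$ at each of $\pi^\pm$ and mass $-1$ at $\pi^0$. It annihilates affine functions of $\pi$, while $\int\pi(Y=1\mid A=1)\,d\tau=-1/30$.

Now put $y_0=1-\eta$. Take $J\ge2$ equally spaced points $y_1,\dots,y_J$ spanning $[1-\kappa\eta,\,1-(1+\kappa)\eta/2]$, and set

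$$B(z)=\prod_{i=1}^J\frac{y_0(z-y_i)}{y_0^2-y_iz}.$$

Then $|B|=1$ on $|z|=y_0$, and $|B(0)|\le e^{-(\kappa-1)\eta J/2}$. Let $\chi$ be the signed measure with mass $1/(y_iB'(y_i))$ at $y_i$. For $f$ holomorphic near the disc $|z|\le y_0$, the residue theorem applied to $f(z)/(zB(z))$ gives

$$\Big|\int f\,d\chi+\frac{f(0)}{B(0)}\Big|\le\max_{|z|=y_0}|f(z)|.\tag{12}$$

Using $y_0\ge1/2$ and $y_0^2-y_iy_l\le2\kappa\eta$, we have

$$|B'(y_i)|\ge\Big(\frac{\kappa-1}{8\kappa J}\Big)^{J-1}(i-1)!\,(J-i)!.$$

So $\chi$ has total variation at most $M^J$, for some $M>1$ depending only on $\kappa$.

Let $J$ be the largest integer with $M^J\le\sqrt n$, and put $\varepsilon=\eta/(24\sqrt n)$. The positive and negative parts of $\varepsilon\,\tau\otimes\chi$ have equal mass, at most $1/2$. Complete both to probability distributions $\mu^\pm\in\mathcal M_\eta$ by spreading the remaining mass evenly over $\{\pi^0,\pi^+,\pi^-\}\times\{y_0\}$.

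The distributions $p_{\mu^\pm}$ agree on one-round trajectories, by the choice of $\tau$. For $t\ge2$, (12) gives $|\int(1-y)y^{t-1}d\chi|\le2y_0^{t-1}$. Let $\bar\pi$ be the average of $\prod_s\pi(v_s)$ over the three choices of $\pi$. Then

$$|p_{\mu^+}-p_{\mu^-}|\le6\varepsilon\,\bar\pi\,y_0^{t-1},\qquad p_{\mu^-}\ge\tfrac12\,\eta\,\bar\pi\,y_0^{t-1}.$$

The likelihood ratio is therefore within $1/(2\sqrt n)$ of one everywhere. So the $\chi^2$ divergence between the $n$-fold products is at most $e^{1/4}-1$, and their total variation distance is below $1/2$.

Finally, (12) with $f(z)=1/(1-z)$ gives, for large $n$,

$$|\psi(\mu^+)-\psi(\mu^-)|\ge\frac{\varepsilon}{30}\Big(e^{(\kappa-1)\eta J/2}-\frac1\eta\Big)\ge c_\eta n^{-1/2+c\eta},$$

where $c=(\kappa-1)/(4\log M)$. Le Cam's two-point inequality proves (b). ∎
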